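# When Weak Ergodicity Forces Total Variation Ergodicity: A 1/t Threshold in Average-Cost Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kara, Raginsky and Yüksel showed that average-cost control is robust to continuous weak convergence of models, provided the models are uniformly ergodic in total variation. We ask whether the ergodicity may be weak as well, and find that fast weak ergodicity is hardly a weaker assumption. Suppose the state law converges in the bounded-Lipschitz metric at rate $o(1/t)$, uniformly over initial states and randomized stationary policies, and that two policies have different limits. Then the time averages of the state law converge in total variation, with the same uniformity. It suffices that the expectation of a *single* bounded function converges uniformly at this rate, to a limit that depends on the policy. No continuity, density or irreducibility assumption is needed. If that convergence is geometric, we obtain a polynomial bound on the total variation averaging time. For weakly continuous models on compact spaces that meet these hypotheses with a common rate and a continuous test function, we deduce robustness of the policies given by the optimality equation. At rate $O(1/t)$, both the single-function theorem and the robustness theorem fail.

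## 1. Introduction

### 1.1. Preliminaries

Let the state space $\mathbb X$ and the action space $\mathbb U$ be Borel subsets of Polish spaces, and let $\mathcal T(\cdot|x,u)$ be a transition kernel. A *policy* means a randomized stationary policy $\gamma(du|x)$. For bounded Borel functions $v$ and $f$, write

$$P_\gamma v(x)=\iint v(y)\,\mathcal T(dy|x,u)\,\gamma(du|x),\qquad f_\gamma(x)=\int f(x,u)\,\gamma(du|x).$$

We use the supremum norm $\|v\|$ and the span $\operatorname{sp}(v)=\sup v-\inf v$. The average cost for a stage cost $c$ is

$$J_\infty(\mathcal T,\gamma)=\limsup_{N\to\infty}\frac1N E_x^{\gamma}\sum_{t<N}c(X_t,U_t).$$

Its infimum over all history-dependent controls is denoted $J^*_\infty(\mathcal T)$.

Kara, Raginsky and Yüksel [8] consider models with $\mathcal T_n(\cdot|x_n,u_n)\to\mathcal T(\cdot|x,u)$ weakly whenever $(x_n,u_n)\to(x,u)$. They show that policies obtained from the average cost optimality equation (ACOE) of $\mathcal T_n$ are asymptotically optimal for $\mathcal T$. This removes total variation from the convergence of the models, but it remains in their ergodicity hypothesis. That hypothesis asks for invariant measures $\pi_\gamma$ such that, uniformly over the models,

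$$\sup_{\gamma,x}\|P_\gamma^t(x,\cdot)-\pi_\gamma\|_{TV}\to0. \tag{1.1}$$

The natural relaxation is to ask for probability measures $\pi_\gamma$ with

$$\sup_{\gamma,x}d_{BL}\big(P_\gamma^t(x,\cdot),\pi_\gamma\big)\le\omega(t),\qquad \omega(t)\to0, \tag{1.2}$$

where $d_{BL}$ is the bounded-Lipschitz metric. This leads to two questions.

**Problem P1: Weak versus total variation ergodicity.** For a controlled chain, is (1.2) really weaker than (1.1)?

**Problem P2: Robustness under weak ergodicity.** For which rates $\omega$ does robustness survive when (1.1) is replaced by (1.2)?

### 1.2. Literature Review and Contributions

Without control, weak ergodicity is much weaker than total variation ergodicity, even at geometric rates [1, 5]. The usual way to pass from the first to the second requires a smoothing property of the kernel [10].

For controlled chains, relations among conditions of type (1.1) are surveyed in [6]. The closest converse result that we know is due to Cavazos-Cadena [2]. On countable spaces, under structural assumptions, he derives a simultaneous Doeblin condition from the existence of bounded ACOE solutions for *all* bounded continuous rewards. Necessary conditions for a single cost, as in [4], concern the value functions of that cost and do not give ergodicity of the state. Likewise, the return mixing time of Kearns and Singh [9] can be finite when the state does not mix.

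For finite models, recent work bounds the bias span, a Bellman condition number and the averaging time by the total variation mixing time [13, 14]. Our bounds go in the opposite direction, from one function to the whole state. Zhou, Song and Yüksel [12] prove robustness under either minorization or uniform Lipschitz bounds on discounted values. The latter follow from Wasserstein contraction under a common *action*. That is a different hypothesis from (1.2), and our results do not subsume it.

**Contributions.**

1. Suppose one bounded function mixes at rate $o(1/t)$, uniformly over initial states and policies, and its long-run average depends on the policy. Then the time averages of the state law converge in total variation, uniformly over initial states and policies (Theorem 4.1).
2. If the rate is summable, the averaging time has an explicit bound, which is polynomial for geometric rates (Theorem 4.2).
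3. Consequently, (1.2) with $\omega(t)=o(1/t)$ implies the time-averaged form of (1.1), unless all the $\pi_\gamma$ coincide (Corollary 4.3).
4. For weakly continuous models on compact spaces, where the $\pi_\gamma$ of the true model do not all coincide, a common rate $o(1/t)$ gives robustness (Theorem 5.2). A common rate $O(1/t)$ does not (Example 4).

The exponent has a simple explanation. Suppose two groups of states look alike but take $T$ steps to communicate. A policy can use an unusual action at rate $1/T$ in one group only. This keeps the groups apart for about $T$ steps and leaves a visible difference of order $1/T$.

The difficulty is that an unusual action may have no net effect, or may matter only after many others taken in both groups. We therefore prescribe a value function and solve for a policy that has it. The mixing step behind this is elementary and is familiar from the geometry of value functions [3]. The small improvement steps in Section 3.2 are in the spirit of conservative policy iteration [7].

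## 2. Ergodicity Criteria and Some Examples

### 2.1. Ergodicity criteria for controlled kernels

We use the conventions

$$\|\mu-\nu\|_{TV}=\sup_{\|v\|\le1}|\mu v-\nu v|,\qquad d_{BL}(\mu,\nu)=\sup_{0\le v\le1,\ \operatorname{Lip}(v)\le1}|\mu v-\nu v|.$$

**Definition 1.** For a bounded Borel function $f$ on $\mathbb X\times\mathbb U$, let

$$e_f(t)=\sup_\gamma\operatorname{sp}(P_\gamma^tf_\gamma).$$

The intervals $[\inf P^t_\gamma f_\gamma,\sup P^t_\gamma f_\gamma]$ decrease with $t$. Hence, if $e_f(t)\to0$, there are constants $\rho_\gamma$ with $\|P_\gamma^tf_\gamma-\rho_\gamma\|\le e_f(t)$. In that case we put

$$\kappa_f=\sup_\gamma\rho_\gamma-\inf_\gamma\rho_\gamma .$$

Thus $\kappa_f>0$ says that the controller can affect the long-run average of $f$.

**Definition 2.** The *averaging time* $\tau(\gamma)$ is the least constant such that

$$\operatorname{sp}(v)\le\tau(\gamma)\,\|v-P_\gamma v\|\quad\text{for all bounded Borel }v.$$

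It is $\infty$ if there is no such constant. We put $\tau(\mathcal T)=\sup_\gamma\tau(\gamma)$.

The next lemma is standard and is proved in Appendix A. It says that $\tau(\mathcal T)<\infty$ is condition (1.1) up to periodicity.

**Lemma 2.1.** *Suppose $\tau=\tau(\mathcal T)<\infty$. Then each $P_\gamma$ has a unique invariant probability measure $\pi_\gamma$, and*

$$\sup_{\gamma,x}\Big\|\frac1t\sum_{s<t}P_\gamma^s(x,\cdot)-\pi_\gamma\Big\|_{TV}\le\frac{2\tau}t. \tag{2.1}$$

*Moreover, the kernel $\frac12\delta_x+\frac12\mathcal T(\cdot|x,u)$, which has the same invariant measures, satisfies (1.1) at a geometric rate. Conversely, (1.1) implies $\tau(\mathcal T)<\infty$.*

### 2.2. Examples

The following examples show which hypotheses are needed.

**Example 1 (the control must matter).** Let $X_{t+1}=(X_t+W_t)/2$ on $[0,1]$, with fair bits $W_t$ and no control. Then (1.2) holds with $\omega(t)=2^{-t}$ and Lebesgue measure as the limit. The rationals and the irrationals are both invariant, so $\tau=\infty$. ⋄

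**Example 2 (the rate and the randomization matter).** Take three states $0,g,1$, with uniform law $\nu$. Let $\mathbb U=\{0,1\}$ and $\epsilon\in[0,1/3]$.

- Under action 1, and under either action at state 1, the next state has law $\nu$.
- Under action 0, state $0$ stays fixed. State $g$ moves to $0$ with probability $\epsilon$ and otherwise stays fixed.

Given a policy, put $m=\max\{\gamma(1|0),\gamma(1|g),\epsilon\}$ and $q=1-m/3$. Any two rows of $P_\gamma$ have common mass at least $m/3$. So $\Delta_t=P^t_\gamma(x,\cdot)-P^t_\gamma(x',\cdot)$ satisfies $\|\Delta_t\|_{TV}\le2q^t$.

The numbers $d_t=|\Delta_t(\{1\})|$ then satisfy $d_{t+1}\le\frac13d_t+\frac23mq^t$. Since $q\ge2/3$, induction gives

$$d_t\le3^{-t}+2mq^t,\qquad\text{where}\quad mq^t\le\frac{3}{et}. \tag{2.2}$$

Now let $\epsilon=0$ and $f=1_{\{x=1\}}$. Then $\kappa_f=1/3$ and $e_f(t)\le3/t$. However, the policy that always uses action 0 has two absorbing states, so $\tau(\mathcal T)=\infty$.

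Deterministic policies have $m\in\{0,1\}$, so under those policies $f$ mixes geometrically. ⋄

**Example 3 (periodicity can remain).** Let $\mathbb X=\{o,0,1\}$ and $\mathbb U=\{0,1\}$. From $o$ the chain moves to state $u$, and from $0$ or $1$ it returns to $o$. Put $f(o,u)=u$, and $f(x,u)=x$ for $x\in\{0,1\}$. Then $\kappa_f=1$ and $e_f(t)=0$ for $t\ge1$, yet every policy has period two. ⋄

## 3. Supporting Results: Policies with Prescribed Values

Throughout this section $0\le f\le1$ and $e(t)=e_f(t)\to0$. For a horizon $T>1$, put $\beta=1-1/T$ and

$$L_\gamma v=f_\gamma+\beta P_\gamma v,\qquad R_\gamma=(1-\beta)\sum_{t\ge0}\beta^tP_\gamma^t .$$

Let $V_\gamma=TR_\gamma f_\gamma$ be the unique bounded fixed point of $L_\gamma$, and let

$$h_\gamma=V_\gamma-T\rho_\gamma=\sum_{t\ge0}\beta^t(P^t_\gamma f_\gamma-\rho_\gamma).$$

We write $h_{\gamma,T}$ when the horizon varies. Summing the series gives

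$$\|h_\gamma\|,\ \operatorname{sp}(V_\gamma)\le S(T):=\sum_{t\ge0}\beta^te(t), \tag{3.1}$$

$$\|R_\gamma h_\gamma\|\le\eta(T):=(1-\beta)\sum_{t\ge0}(t+1)\beta^te(t). \tag{3.2}$$

The rate $1/t$ enters through (3.2). We fix an auxiliary policy $\gamma^+$ and use the subscript $+$ for its quantities.

### 3.1. Two elementary lemmas

**Lemma 3.1.** *Let $W$ be bounded and Borel, with $r:=W-\beta P_\gamma W\ge0$, and put $v=V_\gamma+W$. Suppose that $L_+v\ge v+b$ on $\{r>0\}$, for some $b>0$. Then there is a Borel function $p:\mathbb X\to[0,1]$ with $p\le r/b$ such that the policy $\gamma'=(1-p)\gamma+p\gamma^+$ has $V_{\gamma'}=v$.*

*Proof.* Set $p=r/(r+L_+v-v)$ on $\{r>0\}$, and $p=0$ elsewhere. Since $L_\gamma v=v-r$,

$$L_{\gamma'}v=v-r+p\,(r+L_+v-v)=v. \qquad\square$$

**Lemma 3.2.** *Let $\delta>0$ and suppose $\tau(\gamma)>T/\delta$. Then there is a Borel function $\phi$ with $\inf\phi=0$ and $\sup\phi=1$ such that*

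$$\|R_\gamma\phi-\phi\|\le\delta,\qquad E^\gamma_x\big[\beta^\theta\phi(X_\theta)\big]\le\phi(x)+\delta$$

*for every $x$ and every stopping time $\theta$, with the convention $\beta^\infty=0$. The same bounds hold for $1-\phi$.*

*Proof.* Definition 2 gives a function $\phi$ with this normalization and $\|\phi-P_\gamma\phi\|\le\delta/T$. Then $\|P^t_\gamma\phi-\phi\|\le t\delta/T$, which gives the first bound.

Also $\beta P_\gamma(\phi+\delta)\le\phi+\delta$, because $\beta(1+1/T)\le1$. So $\beta^t(\phi(X_t)+\delta)$ is a nonnegative supermartingale, and optional stopping gives the second bound. The argument applies equally to $1-\phi$. □

### 3.2. Improving a slowly mixing policy

Fix $b>0$, put $\lambda=b/24$, and assume in this subsection that

$$\eta(T)\le\lambda/72. \tag{3.3}$$

Given $\gamma$, let

$$G=\{x: L_+V_\gamma(x)\ge V_\gamma(x)+b\}.$$

For a Borel set $D$, let $\theta_D=\inf\{t\ge0:X_t\in D\}$ and $w_D(x)=E_x^\gamma[\beta^{\theta_D}]$.

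**Lemma 3.3.** *For each Borel set $D\subset G$ there is a policy $\gamma^D$ with the following properties.*

*(i) $V_{\gamma^D}=V_\gamma+\lambda w_D$.*

*(ii) $\|R_{\gamma^D}v-R_\gamma v\|\le\frac1{24}\operatorname{sp}(R_\gamma v)$ for all bounded Borel $v$.*

*(iii) $\|\lambda R_\gamma w_D-T(\rho_{\gamma^D}-\rho_\gamma)\|\le\lambda/12$.*

*Proof.* Put $W=\lambda w_D$. Then $r=W-\beta P_\gamma W$ is nonnegative and vanishes outside $D$. On $D$ we have $W=\lambda$, and so

$$L_+(V_\gamma+W)\ge L_+V_\gamma\ge V_\gamma+W+(b-\lambda).$$

Lemma 3.1 gives (i), with $p=0$ outside $D$. We use primes for the quantities of $\gamma^D$ and drop the subscript $\gamma$.

Since $V'=L'V'$ and $p$ is supported in $G$,

$$(I-\beta P')W=L'V-V=p\,(L_+V-V)\ge bp.$$

Hence $TR'p\le W/b\le1/24$. Now (ii) follows from the resolvent identity $R'-R=\beta T\,R'(P'-P)R$ and the pointwise bound $|(P'-P)v|\le p\operatorname{sp}(v)$.

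For (iii), apply $R'$ to the identity $W-T(\rho'-\rho)=h'-h$. By (3.2), $\|R'h'\|\le\eta(T)$. By (3.2) and (ii), $\|R'h\|\le2\eta(T)$. By (ii) again, $\|R'W-RW\|\le\lambda/24$. The three errors add up to at most $\lambda/12$, by (3.3). □

Part (iii) says that, after smoothing by $R_\gamma$, each subset of $G$ is about equally easy to reach from every state. If $\gamma$ mixes slowly, this forces $G$ to be hard to reach.

**Lemma 3.4.** *Suppose in addition that $\tau(\gamma)>32T$. Then $\gamma'=\gamma^G$ satisfies*

$$h_{\gamma'}\ge h_\gamma+\lambda1_G-\frac\lambda2,\qquad\rho_{\gamma'}\le\rho_\gamma+\frac{\lambda}{2T},\qquad\tau(\gamma')>\frac T2 .$$

*Proof.* Take $\phi$ from Lemma 3.2 with $\delta=1/32$. Split $G$ into $D_1=G\cap\{\phi\ge1/2\}$ and $D_2=G\setminus D_1$.

Lemma 3.2 gives $w_{D_1}\le2(\phi+\delta)$, and then $R_\gamma w_{D_1}\le2\phi+4\delta$. So $\inf R_\gamma w_{D_1}\le1/8$. Using $1-\phi$ gives $\inf R_\gamma w_{D_2}\le1/8$ in the same way.

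By Lemma 3.3(iii), $\operatorname{sp}(R_\gamma w_{D_2})\le1/6$. Since $w_G\le w_{D_1}+w_{D_2}$,

$$\inf R_\gamma w_G\le\inf R_\gamma w_{D_1}+\sup R_\gamma w_{D_2}\le\tfrac18+\tfrac18+\tfrac16=\tfrac5{12}.$$

Lemma 3.3(iii) with $D=G$ now gives $T(\rho_{\gamma'}-\rho_\gamma)\le\lambda/2$. This is the second claim. The first follows from it and Lemma 3.3(i).

Finally, put $v=R_{\gamma'}\phi$. Lemmas 3.2 and 3.3(ii) give $\|v-\phi\|\le\frac1{32}+\frac1{24}$, so $\operatorname{sp}(v)>1/2$. On the other hand, $v-P_{\gamma'}v=(1-\beta)(\phi-P_{\gamma'}v)$ has norm at most $1/T$. This proves the third claim. □

## 4. Total Variation Ergodicity under Weak Ergodicity

### 4.1. The threshold for a single function

**Theorem 4.1.** *Let $f:\mathbb X\times\mathbb U\to[0,1]$ be Borel, with $e_f(t)\to0$ and $\kappa=\kappa_f>0$. Suppose that, for some integer $t_0\ge1$,*

$$e_f(t)\le\frac{2^{-14}\kappa}{t+1}\qquad\text{for all }t\ge t_0 .$$

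*Then $\tau(\mathcal T)\le\exp(Ct_0/\kappa)$, where $C$ is an absolute constant. In particular, (2.1) holds.*

Example 2 has $e_f(t)\le9\kappa_f/t$ and $\tau(\mathcal T)=\infty$. So the hypothesis on the rate is optimal up to the numerical constant.

*Proof.* The plan is to apply Lemma 3.4 repeatedly. Each step divides the horizon by 64 and raises a lower bound on the relative value by a fixed amount. This cannot continue for long, because relative values are bounded by a small multiple of the logarithm of the horizon.

*Step 1: estimates.* Put

$$a=2^{-14}\kappa,\qquad b=\kappa/4,\qquad\lambda=b/24\ge170a,\qquad T_*=t_0^2/a .$$

Let $T\ge T_*$. Split the series (3.1) and (3.2) at $t_0$, and use $e\le1$ and $\sum_{t\ge1}\beta^t/t=\log T$. This gives

$$\frac{S(T)}T\le\eta(T)\le\frac{t_0^2}T+a\le2a,\qquad S(T)\le t_0+a\log T. \tag{4.1}$$

In particular, (3.3) holds. With $\bar\beta=1-1/(64T)$, the same splitting gives, for every $\gamma$,

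$$\|h_{\gamma,64T}-h_{\gamma,T}\|\le\sum_t(\bar\beta^t-\beta^t)e(t)\le\frac{t_0^2}T+a\log64\le6a. \tag{4.2}$$

*Step 2: a sequence of policies.* Let $K=\lceil t_0/a\rceil$, and let $T_k=64^{K-k}T_*$ for $0\le k\le K$. Suppose, for a contradiction, that some policy has $\tau(\gamma_0)>32T_0$.

Replacing $f$ by $1-f$ if necessary, choose $\gamma^+$ with $\rho_+\ge\rho_{\gamma_0}+\kappa/3$. For $k<K$, obtain $\gamma_{k+1}$ from $\gamma_k$ by Lemma 3.4 at horizon $T_k$. The lemma applies at every step, since $\tau(\gamma_{k+1})>T_k/2=32T_{k+1}$. It also gives

$$\rho_{\gamma_k}\le\rho_{\gamma_0}+\sum_{j<k}\frac{\lambda}{2T_j}\le\rho_{\gamma_0}+\lambda .$$

*Step 3: progress at each step.* Put

$$z_k=h_{\gamma_k,T_k}-h_{\gamma^+,T_k},\qquad m_k=\inf z_k .$$

Then $|m_k|\le2S(T_k)\le4aT_k$. At horizon $T_k$, the identity $L_+V_+=V_+$ gives

$$L_+V_{\gamma_k}-V_{\gamma_k}=\rho_+-\rho_{\gamma_k}+\beta P_+z_k-z_k\ \ge\ \frac\kappa3-\lambda-4a-(z_k-m_k).$$

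Wherever $z_k\le m_k+\lambda$, the right side is at least $\kappa/3-3\lambda\ge b$. All such states therefore lie in the set $G$ used at step $k$, and so

$$z_k+\lambda1_G\ge m_k+\lambda\quad\text{everywhere}.$$

Now apply the first conclusion of Lemma 3.4, and then (4.2) for both $\gamma_{k+1}$ and $\gamma^+$. We obtain

$$m_{k+1}\ge m_k+\frac\lambda2-12a\ge m_k+73a .$$

*Step 4: conclusion.* Summing over $k$ and using (4.1),

$$73aK\le2S(T_K)+2S(T_0)\le4t_0+4a\log T_*+2aK\log64 .$$

Since $2\log64<9$ and $a\log T_*\le2t_0$, this gives $64aK\le12t_0$. That contradicts $K\ge t_0/a$. Hence

$$\tau(\mathcal T)\le32\cdot64^KT_*\le\exp(Ct_0/\kappa). \qquad\square$$

### 4.2. A polynomial bound

For summable rates, an optimal stopping argument replaces the iteration.

**Theorem 4.2.** *Let $f:\mathbb X\times\mathbb U\to[0,1]$ be Borel, with $e_f(t)\to0$ and $\kappa=\kappa_f>0$. Let $S\ge1$ and an integer $s\ge1$ satisfy*

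$$\sum_{t\ge0}e_f(t)\le S,\qquad\sum_{t\ge s}e_f(t)\le\frac{\kappa}{128}.$$

*Then $\tau(\mathcal T)\le2^{19}sS^2/\kappa^2$. In particular, if $e_f(t)\le2^{-\lfloor t/m\rfloor}$ for an integer $m\ge1$ and all $t$, then*

$$\tau(\mathcal T)=O\big(m^3\kappa^{-2}\log(2m/\kappa)\big).$$

*Proof.* Put $T=2^{15}sS^2/\kappa^2$ and $\lambda=\kappa/8$, and suppose that $\tau(\gamma)>16T$ for some $\gamma$. Write $P=P_\gamma$ and $R=R_\gamma$. Take $\phi$ from Lemma 3.2 with $\delta=1/16$. As before, we may assume $\rho_+\ge\rho_\gamma+\kappa/3$.

*Step 1: two stopping problems.* Define the rewards

$$\psi_0=h_+-h_\gamma+6S\in[4S,8S],\qquad\psi_1=\psi_0+\lambda\phi .$$

For $i=0,1$, let $W_i(x)=\sup_\theta E^\gamma_x[\beta^\theta\psi_i(X_\theta)]$. This is the bounded Borel solution of $W_i=\max\{\psi_i,\beta PW_i\}$. The first entrance time of $\{W_i=\psi_i\}$ is optimal, and $0\le W_i\le9S$.

Lemma 3.2 gives $W_1-W_0\le\lambda(\phi+\delta)$. For a lower bound, let $\theta$ be optimal for $\psi_0$. Then $4S\le W_0(x)\le8S\,E_x^\gamma[\beta^\theta]$, so $E_x^\gamma[\beta^\theta]\ge1/2$. Using this $\theta$ for $\psi_1$, and Lemma 3.2 for $1-\phi$, we get

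$$W_1-W_0\ge\lambda\big(\tfrac12-(1-\phi)-\delta\big).$$

Applying $R$ to both bounds yields

$$\operatorname{sp}\big(R(W_1-W_0)\big)\ge\lambda\big(\tfrac12-4\delta\big)=\frac{\kappa}{32}. \tag{4.3}$$

*Step 2: both give values of policies.* Put $v_i=V_\gamma+W_i$ and $r_i=W_i-\beta PW_i\ge0$. We have

$$v_i\ge V_\gamma+\psi_0=V_+-T(\rho_+-\rho_\gamma)+6S,$$

and therefore

$$L_+v_i\ge V_\gamma+\psi_0+\frac\kappa3-\frac{6S}T .$$

On $\{r_i>0\}$ we have $v_i=V_\gamma+\psi_i\le V_\gamma+\psi_0+\lambda$. Hence $L_+v_i\ge v_i+\kappa/6$ on that set. Lemma 3.1 gives policies $\gamma_i$ with $V_{\gamma_i}=v_i$ and mixing probabilities $p_i\le6r_i/\kappa$. Write $P_i=P_{\gamma_i}$. By hypothesis,

$$\operatorname{sp}(v_i)\le S,\qquad\operatorname{sp}(P_i^sv_i)\le\kappa/128 .$$

*Step 3: these policies rarely deviate from $\gamma$.* We have $Rr_i=W_i/T\le9S/T$. For $j\le s$ we also have $RP^j\le\beta^{-j}R\le2R$ as kernels. The expansion

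$$P_i^s-P^s=\sum_{j<s}P^j(P_i-P)P_i^{s-1-j}$$

thus gives

$$|R(P_i^s-P^s)v_i|\le S\sum_{j<s}RP^jp_i\le\frac{108sS^2}{\kappa T}.$$

The identity $R-RP=(1-\beta)(I-RP)$ gives $\|RP^sv_i-Rv_i\|\le sS/T$. Together,

$$\|Rv_i-RP_i^sv_i\|\le\frac{109sS^2}{\kappa T}<\frac{\kappa}{256}.$$

So $\operatorname{sp}(Rv_i)<\kappa/64$ for both $i$. Since $v_1-v_0=W_1-W_0$, this contradicts (4.3).

For the last assertion, take $S=2m$ and $s=m\lceil\log_2(256m/\kappa)\rceil$. □

### 4.3. Weak convergence of the state law

We can now answer Problem P1.

**Corollary 4.3.** *Assume (1.2), and let $D=\sup_{\gamma,\gamma'}d_{BL}(\pi_\gamma,\pi_{\gamma'})$. Suppose that*

$$\limsup_{t\to\infty}t\,\omega(t)<2^{-15}D,$$

*as is the case when $\omega(t)=o(1/t)$ and the $\pi_\gamma$ are not all equal. Then $\tau(\mathcal T)<\infty$, and (2.1) holds with these $\pi_\gamma$. Moreover, for each fixed $\gamma$, the quantity $\sup_x\|P_\gamma^t(x,\cdot)-\pi_\gamma\|_{TV}$ tends to zero geometrically.*

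In the last assertion the constants may depend on $\gamma$.

*Proof.* Every 1-Lipschitz function $f:\mathbb X\to[0,1]$ has $e_f\le2\omega$, and $f$ can be chosen with $\kappa_f$ arbitrarily close to $D$. So Theorem 4.1 applies. The invariant measure in Lemma 2.1 equals the measure in (1.2), since the time averages converge weakly to both.

By (2.1), $P_\gamma$ is $\pi_\gamma$-irreducible, and every set of positive $\pi_\gamma$-measure has a bounded mean hitting time. Suppose its period were $d>1$. Then $\pi_\gamma$ conditioned on one cyclic class would be invariant for $P_\gamma^d$ and different from $\pi_\gamma$, contrary to (1.2).

An irreducible aperiodic chain with bounded mean hitting times of this kind converges geometrically in total variation, uniformly in the initial state [11, Theorems 5.2.2 and 16.0.2]. □

### 4.4. Smaller classes of policies

Example 2 shows that, in general, the hypothesis cannot be restricted to deterministic policies. In two common situations a smaller class does suffice. The proof is in Appendix B.

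**Proposition 4.4.** *The supremum defining $e_f(t)$ is unchanged when it is restricted to:*

*(a) deterministic stationary policies, if every $\mathcal T(\cdot|x,u)$ is atomless;*

*(b) policies that are Lipschitz in $x$, with no common Lipschitz constant, if $\mathbb U$ is finite.*

## 5. Application to Robustness to Incorrect Models

In this section $\mathbb X$ and $\mathbb U$ are compact, all kernels are weakly continuous, and $c$ is continuous. Write

$$Bv(x)=\min_u\Big\{c(x,u)+\int v(y)\,\mathcal T(dy|x,u)\Big\}.$$

The ACOE is the equation $j+h=Bh$, with $j$ constant and $h$ continuous. It implies $j=J^*_\infty(\mathcal T)$. An *ACOE policy* is a Borel selector that attains the minimum.

### 5.1. Robustness at rate o(1/t)

The following routine lemma is analogous to the condition number bound for finite models in [13].

**Lemma 5.1.** *If $\tau=\tau(\mathcal T)<\infty$, then for all continuous $v$ and $v'$,*

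$$\operatorname{sp}(v-v')\le\tau\operatorname{sp}\big((Bv-v)-(Bv'-v')\big). \tag{5.1}$$

*The ACOE has a solution, and $h$ is unique up to a constant.*

*Proof.* Let $\gamma$ and $\gamma'$ be minimizing selectors for $v$ and $v'$, and put $d=v-v'$. Then $P_\gamma d\le Bv-Bv'\le P_{\gamma'}d$. So a state-dependent mixture $\tilde\gamma$ of the two has $P_{\tilde\gamma}d=Bv-Bv'$. The function $P_{\tilde\gamma}d-d$ has mean zero under $\pi_{\tilde\gamma}$, so its norm is at most its span. Definition 2 now gives (5.1), and hence uniqueness.

The optimal discounted value $V^*_\beta$ is continuous. Under a discount-optimal policy $\gamma$ it satisfies $\|V_\beta^*-P_\gamma V^*_\beta\|\le\operatorname{sp}(c)$, so $\operatorname{sp}(V^*_\beta)\le\tau\operatorname{sp}(c)$. Put $v_\beta=\beta V^*_\beta$. The span of $Bv_\beta-v_\beta=(1-\beta)V^*_\beta$ tends to zero as $\beta\to1$. By (5.1), $v_\beta$ converges uniformly modulo constants, and its limit solves the ACOE. □

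**Theorem 5.2.** *Suppose $\mathcal T_n(\cdot|x_n,u_n)\to\mathcal T(\cdot|x,u)$ weakly whenever $(x_n,u_n)\to(x,u)$. Suppose some continuous $f$ has $e_f(t)=o(1/t)$, uniformly over $\mathcal T$ and all $\mathcal T_n$, and has $\kappa_f>0$ under $\mathcal T$.*

*Then there is $\bar\tau<\infty$ that bounds $\tau(\mathcal T)$ and, for all large $n$, $\tau(\mathcal T_n)$. For these $n$, every continuous cost $c$, and every ACOE policy $\gamma_n^*$ of $\mathcal T_n$,*

$$|J^*_\infty(\mathcal T_n)-J^*_\infty(\mathcal T)|\le\delta_n,\qquad J_\infty(\mathcal T,\gamma^*_n)-J^*_\infty(\mathcal T)\le2(1+\bar\tau)\delta_n .$$

*Here $h$ solves the ACOE of $\mathcal T$, and*

$$\delta_n=\sup_{x,u}\Big|\int h\,d\mathcal T_n(\cdot|x,u)-\int h\,d\mathcal T(\cdot|x,u)\Big|\to0 .$$

The hypothesis on $f$ holds whenever the models satisfy (1.2) with a common $\omega(t)=o(1/t)$ and the $\pi_\gamma$ of the true model are not all equal.

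*Proof.* Rescale $f$ to take values in $[0,1]$. Theorem 4.1 gives $\tau(\mathcal T)<\infty$, so Lemma 5.1 provides a solution $(j,h)$ for every continuous cost. Continuous convergence on a compact space is uniform, so $\delta_n\to0$.

An ACOE policy $\gamma^*$ of $\mathcal T$ satisfies the same equation under $\mathcal T_n$ up to an error $\delta_n$. Its average cost under $\mathcal T_n$ is therefore within $\delta_n$ of $j$. Applying this to the costs $f$ and $-f$ gives $\liminf_n\kappa_f(\mathcal T_n)\ge\kappa_f(\mathcal T)$. Theorem 4.1 then supplies a common bound $\bar\tau$ for large $n$.

Let $B_n$ be the operator of $\mathcal T_n$, and let $(j_n,h_n)$ solve its ACOE. From $\|B_nh-h-j\|\le\delta_n$ we get $|j_n-j|\le\delta_n$. By (5.1) we also get $\operatorname{sp}(h_n-h)\le2\bar\tau\delta_n$. For $u=\gamma_n^*(x)$,

$$\begin{aligned}
c(x,u)+\int h\,d\mathcal T(\cdot|x,u)&\le j_n+h_n(x)+\sup(h-h_n)+\delta_n\\
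&\le j+h(x)+2(1+\bar\tau)\delta_n .
\end{aligned}$$

Taking expectations along the true trajectory and averaging over time completes the proof. □

### 5.2. Failure at rate O(1/t)

**Example 4.** Let $\mathbb X=\{0\}\cup\{1/k:k\ge1\}$, $\mathbb U=\{0,1\}$ and $c(x,u)=u-x(1-x)$.

For $n\ge2$, let $\mathcal T_n$ be the kernel of Example 2 with $g=1/n$ and $\epsilon=g(1-g)/6$. Every state outside $\{0,g,1\}$ has the same transitions as state $0$.

In the true model $\mathcal T$, action 0 sends every $x\ne1$ to $0$. In all other cases the next state has law $\frac23\delta_0+\frac13\delta_1$.

All these kernels are weakly continuous, and $\mathcal T_n\to\mathcal T$ in $d_{BL}$ uniformly in $(x,u)$. Each model satisfies (1.1) with its own constants. In the true model, the two constant policies have different invariant measures.

The models also satisfy (1.2) with a common rate $O(1/t)$. For $\mathcal T$ this is clear, since $\mathcal T(\{0\}|x,u)\ge2/3$. Under $\mathcal T_n$ the chain enters $\{0,g,1\}$ in one step. On that set, (2.2) and $g\le12\epsilon\le12m$ give

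$$d_{BL}\big(P^t_\gamma(x,\cdot),P^t_\gamma(x',\cdot)\big)\le d_t+gq^t\le\frac{17}t .$$

Substitution shows that the ACOE of $\mathcal T_n$ is solved by

$$j_n=-\frac{4\epsilon}{1+3\epsilon},\qquad h_n(1)=-1,\qquad h_n(g)=3j_n-2,$$

and $h_n(x)=-x(1-x)$ at all other states. By Lemma 5.1 this solution is unique up to a constant.

At state $0$, action 1 gives the value $j_n<0$, while action 0 gives $0$. At state $1$, action 0 is strictly better. So every ACOE policy has $\gamma_n^*(0)=1$ and $\gamma_n^*(1)=0$. In the true model,

$$J_\infty(\mathcal T,\gamma_n^*)=\tfrac23\quad\text{for every }n\ge2,\qquad J^*_\infty(\mathcal T)=0. \qquad\diamond$$

Theorem 5.2 and Example 4 together answer Problem P2 for compact models whose invariant measures depend on the policy.

## 6. Conclusion

When the control affects the long-run state law, weak ergodicity at a rate faster than $1/t$, uniformly over initial states and randomized stationary policies, already implies uniform total variation ergodicity of the time averages. One test function is enough. Relaxing the ergodicity hypothesis of [8] in this way therefore preserves robustness on compact spaces, but adds no models beyond the time-averaged total variation class. At rate $O(1/t)$ robustness can fail. We have not determined the best constant in Theorem 4.1 or the best exponents in Theorem 4.2.

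## Appendix A. Proof of Lemma 2.1

Fix $\gamma$, write $P=P_\gamma$, and let $0\le v\le1$.

The kernel $A_t=\frac1t\sum_{s<t}P^s$ satisfies $\|A_tv-PA_tv\|\le1/t$. Hence $\operatorname{sp}(A_tv)\le\tau/t$. For $t>\tau$, the map $\mu\mapsto\mu A_t$ is thus a contraction in total variation and has a unique fixed probability measure $\pi$. The measure $\pi P$ is also fixed, so $\pi P=\pi$. For every $t$ we then have $\|A_tv-\pi v\|\le\tau/t$, which is (2.1).

Next let $Q=(I+P)/2$, and let $b_j$ be the Binomial$(t,1/2)$ probabilities. Then

$$Q^tv-PQ^tv=\sum_j(b_j-b_{j-1})P^jv .$$

By unimodality, this has norm at most $\max_jb_j\le t^{-1/2}$. So $\operatorname{sp}(Q^tv)\le1/2$ for $t>4\tau^2$, and iteration gives a geometric rate that does not depend on $\gamma$.

Conversely, (1.1) gives an $m$ such that $\operatorname{sp}(P_\gamma^mv)\le\frac12\operatorname{sp}(v)$ for all $\gamma$ and all bounded Borel $v$. Since $\operatorname{sp}(v)\le\operatorname{sp}(P_\gamma^mv)+2m\|v-P_\gamma v\|$, we get $\tau(\mathcal T)\le4m$. □

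## Appendix B. Proof of Proposition 4.4

Fix a policy $\gamma$, a time $t$, and two initial states $x,x'$.

(a) Write $\gamma(\cdot|y)$ as the law of $\alpha(y,\xi)$, where $\alpha$ is Borel and $\xi$ is uniform on $[0,1]$. Take a refining sequence of finite Borel partitions of $\mathbb X$ that separates points. Give each cell $C$ of the $j$-th partition an independent uniform variable $\xi_C$, and set $\gamma_j(y)=\alpha(y,\xi_C)$ for $y\in C$. Each realization of $\gamma_j$ is a deterministic policy.

Average the law of $(X_s,U_s)_{s\le t}$ under $\gamma_j$ over the variables $\xi_C$. The result agrees with the law under $\gamma$ on the event that $X_0,\dots,X_t$ lie in distinct cells. Since the kernel is atomless, these states are almost surely distinct under $\gamma$, so the probability of that event tends to one.

Hence $P^t_\gamma f_\gamma(x)-P^t_\gamma f_\gamma(x')$ is a limit of averages of the same difference for deterministic policies.

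(b) Let $\mu=\sum_{s\le t}\big(P_\gamma^s(x,\cdot)+P_\gamma^s(x',\cdot)\big)$. Lipschitz maps from $\mathbb X$ to the probability simplex on $\mathbb U$ are dense among Borel maps in $L^1(\mu)$.

From either initial state, the processes under $\gamma$ and under another policy $\gamma'$ can be coupled so that they differ by time $t$ with probability at most $\int\|\gamma(\cdot|y)-\gamma'(\cdot|y)\|_{TV}\,\mu(dy)$. This can be made arbitrarily small with $\gamma'$ Lipschitz. □
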